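# A Sharp Robustness Margin for Linear Stochastic Model Predictive Control with a Zero-Input Back-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive control (MPC) can become infeasible. For an open-loop stable linear system, a natural back-up is to apply zero input until feasibility returns. We ask how robust the MPC must be for this switched loop to be stable under every zero-mean noise distribution with a given covariance. Say that the MPC has margin $c$ if its constraint tightening is robust to disturbances in the ellipsoid of $c$ standard deviations. Consider $n\ge2$ states, nonsingular covariance, convex constraints, quadratic costs and standard terminal ingredients. We prove that margin $c$ guarantees mean-square input-to-state stability for all such systems, controllers and distributions if and only if $c^4\ge(n-1)(1+c^2)$. Below this threshold, there are a system and an MPC for which arbitrarily small bounded noise sustains a cycle that violates the state constraints at every third step. A four-state example shows such a cycle under the usual chance-constraint tightening.

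## I. Introduction

Model predictive control computes its inputs by repeatedly solving a constrained optimal control problem [1]. For bounded disturbances, the constraints can be tightened so that this problem never becomes infeasible [2]. Stochastic MPC often knows only the mean and covariance of the disturbance. No tightening can then rule out infeasibility at the measured state.

There are several responses to this difficulty. Indirect feedback keeps the measured state out of the constraints [3], and other schemes relax the constraints when necessary [4], [5]. Lorenzen et al. [6] tighten against a confidence region of the disturbance, so that the shifted solution stays feasible with a prescribed probability. Their stability analysis, however, uses bounded noise and an extra constraint that enforces strict recursive feasibility. A related one-step feasibility result is given in [7]. For input constraints and sub-Gaussian noise, [8] proves high-probability bounds for hysteresis switching between an MPC and a saturated controller.

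Our starting point is the scheme of Pfefferkorn and Findeisen [9]. For an open-loop stable system with a moment-based ambiguity set, they apply the MPC when it is feasible and zero input otherwise. They analyze the two modes separately and conclude input-to-state stability in probability (ISSp) in the sense of [10]. Since ISSp concerns one finite horizon at a time, this leaves open whether the two modes can undo each other's progress forever. It is known that nonlinear MPC can have zero robustness [11], and that stochastic MPC with random input losses can lose feasibility with probability one [12]. To our knowledge, the following question has not been considered: *how large a disturbance must the MPC absorb by itself, so that all larger disturbances can be left to the zero-input back-up?*

We answer it for open-loop stable linear systems with $n\ge2$ states, convex constraints and nonsingular noise covariance. Measured in standard deviations, the smallest margin that works for every such system, controller and distribution is

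$$c_n=\left(\frac{n-1+\sqrt{(n-1)(n+3)}}{2}\right)^{1/2}.\tag{1}$$

Thus $n-1<c_n^2<n$, and $c_2^2$ is the golden ratio. The value does not depend on the prediction horizon or the risk level. With margin $c_n$, the second moment of the state decays exponentially to a level proportional to the noise variance. Unlike the guarantees in [3]–[6], [9], this one is uniform in time while allowing unbounded noise and leaving the constraints at the measured state unrelaxed. For every smaller margin, some design is trapped in a cycle. Both statements follow from an exact description of the families of distributions that a given margin can handle.

Section II defines the controller and its margin. Section III contains the stability analysis and the main result. Section IV treats an example with the tightening of [9], and Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ its closed unit ball, $e_j$ the $j$-th unit vector, $[x]_j$ the $j$-th entry of $x$, and $\mathbb I$ the identity matrix. We write $\mathcal I_{a:b}=\{a,\dots,b\}$, $\oplus$ for the Minkowski sum, and $\operatorname{conv}$ for the convex hull. A *solid cone* is a closed convex cone with apex $0$ and nonempty interior. The classes $\mathcal K$ and $\mathcal{KL}$ are as in [1].

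## II. Stochastic Model Predictive Control with a Back-Up

Consider the system

$$x_{k+1}=Ax_k+Bu_k+\sigma\xi_k,\qquad x_k\in\mathbb R^n,\quad n\ge2,\tag{2}$$

with deterministic initial state. The scalar $\sigma>0$ sets the size of the noise, and a fixed nonzero matrix $\Sigma\succeq0$ sets its shape.

**Assumption 1.** The $\xi_k$ are independent and have a common distribution $\mathcal P$ in the ambiguity set $\mathcal A=\{\mathcal P\mid \mathbb E[\xi]=0,\ \mathbb E[\xi\xi^\top]=\Sigma\}$.

We denote the covariance ellipsoid by $\mathcal E=\Sigma^{1/2}\mathbb B$.

**Assumption 2.** The matrix $A$ is Schur stable. The state and input constraint sets $\mathcal X=\{x\mid Hx\le h\}$ and $\mathcal U$ are compact polytopes with the origin in their interiors.

### A. Controller Formulation

Let $\ell(z,u)=z^\top Qz+u^\top Ru$ and $V_f(z)=z^\top Q_fz$. The expected cost of an input sequence differs from its nominal cost by a constant, so the MPC problem is

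$$\begin{aligned}V_N(x)=\min_{\mathbf u}\ &\sum_{i=0}^{N-1}\ell(z_i,u_i)+V_f(z_N)\\ \text{s.t. }&z_0=x,\quad z_{i+1}=Az_i+Bu_i,\quad u_i\in\mathcal U,\quad i\in\mathcal I_{0:N-1},\\ &z_i\in\mathcal Z_i,\quad i\in\mathcal I_{0:N}.\end{aligned}\tag{3}$$

Here $\mathcal Z_0=\mathcal X$, and $\mathcal Z_N$ is the terminal region. The sets $\mathcal Z_1,\dots,\mathcal Z_N$ may depend on $\sigma\in(0,\bar\sigma]$, which we suppress in the notation. All other data are independent of $\sigma$.

For example, with $n_c$ rows $H_j$ and risk level $\delta$, the distribution-free tightening in [9] is, for $i<N$,

$$\mathcal Z_i=\{z\mid H_jz\le h_j-\sigma\psi s_{j,i}\ \ \forall j\},\qquad s_{j,i}^2=\sum_{l=0}^{i-1}\|H_jA^l\Sigma^{1/2}\|^2,\qquad \psi=\sqrt{\frac{n_c-\delta}{\delta}}.\tag{4}$$

**Assumption 3.** The matrices $Q,R,Q_f$ are positive definite. There is a gain $K_f$ such that $F=A-BK_f$ satisfies $V_f(Fz)-V_f(z)\le-\ell(z,-K_fz)$ for all $z$. There is $r>0$ such that, for all $\sigma\in(0,\bar\sigma]$, the sets $\mathcal Z_i$ are closed and convex, $r\mathbb B\subseteq\mathcal Z_N$, and $-K_f\mathcal Z_N\subseteq\mathcal U$.

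Let $\mathcal X_0$ be the set of states at which (3) is feasible, and put $V_N=\infty$ elsewhere. The set $\mathcal X_0$ is compact and convex, and $V_N$ is convex and lower semicontinuous. The minimizer $\mathbf u^*(x)$ is unique and Borel measurable. We study the policy of [9],

$$u_k=\mu(x_k)=\begin{cases}u_0^*(x_k)&\text{if }x_k\in\mathcal X_0,\\ 0&\text{if }x_k\notin\mathcal X_0,\end{cases}\tag{5}$$

and write $f(x)=Ax+B\mu(x)$.

### B. Remarks on Feasibility and the Robustness Margin

**Definition 1.** A *design with margin $c\ge0$* consists of a system (2) and problems (3), $\sigma\in(0,\bar\sigma]$, that satisfy Assumptions 2 and 3 and, for all these $\sigma$,

$$\mathcal Z_{i+1}\oplus c\sigma A^i\mathcal E\subseteq\mathcal Z_i\quad(i\in\mathcal I_{0:N-1}),\qquad F\mathcal Z_N\oplus c\sigma A^N\mathcal E\subseteq\mathcal Z_N.\tag{6}$$

These are the usual inclusions of robust constraint tightening [2], [6], written for the disturbance set $c\sigma\mathcal E$. The actual noise need not lie in this set. Margin $0$ only requires nested constraint sets and an invariant terminal region, as in [9].

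We record three standard facts. Their constants depend on the design but not on $\sigma$.

First, the terminal controller is admissible on $\mathcal Z_N$, so $r\mathbb B\subseteq\mathcal X_0\subseteq\mathcal X$. By compactness, $V_N\le\bar V$ on $\mathcal X_0$ for some $\bar V<\infty$.

Second, let $x\in\mathcal X_0$ and $w\in c\sigma\mathcal E$. Starting from $f(x)+w$, the inputs $(u_1^*,\dots,u_{N-1}^*,-K_fz_N^*)$ produce the states $z_{i+1}^*+A^iw$ for $i<N$ and the terminal state $Fz_N^*+A^Nw$. They are admissible by (6). For $w=0$, their cost is at most $V_N(x)-\ell(x,u_0^*)$. The cost is Lipschitz in the initial state on $\mathcal X\times\mathcal U^N$. With $q=\lambda_{\min}(Q)$, we obtain

$$V_N(f(x)+w)\le V_N(x)-q\|x\|^2+L_1\|w\|.\tag{7}$$

Third, the unconstrained minimizer of (3) is linear in $x$, and hence admissible on some ball $r_1\mathbb B$. On this ball, $f$ is linear and $V_N(x)=x^\top\Pi x$ with $\Pi\succ0$. Since $\mathcal U$ is bounded, there is $L_f\ge1$ with $\|f(x)\|\le L_f\|x\|$ for all $x$.

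## III. The Sharp Margin for Input-to-State Stability

We begin with the stability notions and a geometric condition on the noise. We show that this condition is sufficient, then that it is necessary, and finally evaluate it for the ambiguity set.

### A. Uniform Input-to-State Stability in Probability

ISSp [10] asks that, for all $\varepsilon\in(0,1)$ and $M\in\mathbb N$, there exist $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K$ with

$$\mathbb P\big[\|x_k\|\le\beta(\|x_0\|,k)+\rho(\sigma)\ \ \forall k\le M\big]\ge1-\varepsilon.\tag{8}$$

Because $\beta$ may depend on $M$, this follows from $\|f(x)\|\le L_f\|x\|$ alone. Indeed, for $k\le M$,

$$\|x_k\|\le(2L_f)^M2^{-k}\|x_0\|+L_f^M\sigma\sum_{j<M}\|\xi_j\|,$$

and Markov's inequality bounds the sum. The ISSp conclusion of [9] therefore holds for all our designs, including those that cycle forever. To express convergence, we use the following notions.

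**Definition 2.** Let $\emptyset\ne\mathcal F\subseteq\mathcal A$. A design is *uniformly ISSp over $\mathcal F$* if (8) holds for all $x_0$, $\sigma\in(0,\bar\sigma]$ and $\mathcal P\in\mathcal F$, with $\beta$ depending only on $\varepsilon$, and $\rho$ only on $\varepsilon$ and $M$. It is *mean-square input-to-state stable (ISS) over $\mathcal F$* if there are $\Gamma>0$ and $\lambda\in(0,1)$ such that

$$\mathbb E\|x_k\|^2\le\Gamma\big(\lambda^k\|x_0\|^2+\sigma^2\big)\tag{9}$$

for all $k$, $x_0$, $\sigma\in(0,\bar\sigma]$ and $\mathcal P\in\mathcal F$.

**Lemma 1.** Mean-square ISS over $\mathcal F$ implies uniform ISSp over $\mathcal F$.

*Proof.* By (9) and Markov's inequality, $\|x_k\|^2$ exceeds

$$\frac{2\Gamma}{\varepsilon}\left(\frac{\lambda^{k/2}\|x_0\|^2}{1-\sqrt\lambda}+(M+1)\sigma^2\right)$$

with probability at most $\frac\varepsilon2\big((1-\sqrt\lambda)\lambda^{k/2}+\frac1{M+1}\big)$. The sum of these probabilities over $k\le M$ is at most $\varepsilon$. Taking square roots gives $\beta$ and $\rho$. ∎

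**Definition 3.** The family $\mathcal F$ satisfies the *cone condition with margin $c$* if, for every solid cone $\mathcal C$,

$$p_{\mathcal F}(\mathcal C):=\inf_{\mathcal P\in\mathcal F}\mathcal P[\xi\in c\mathcal E\oplus\mathcal C]>0.\tag{10}$$

The ellipsoid in (10) represents the disturbances absorbed by the tightening. The cone represents directions that point into the convex set $\mathcal X_0$.

### B. Stability under the Cone Condition

**Lemma 2.** Consider a design with margin $c$. Let $p_0\ge0$ and suppose that $p_{\mathcal F}(\mathcal C)>p_0$ for every solid cone $\mathcal C$. Then there are $p>p_0$, $L>0$ and $\sigma_1\in(0,\bar\sigma]$ such that

$$\mathcal P\big[V_N(f(x)+\sigma\xi)\le V_N(x)-q\|x\|^2+L\sigma\big]\ge p\tag{11}$$

for all $\sigma\le\sigma_1$, $x\in\mathcal X_0$ and $\mathcal P\in\mathcal F$.

*Proof.* Cover $\mathcal X$ by finitely many balls $y_j+\frac r4\mathbb B$. For each $j$, choose a closed ball $\mathcal D_j\subseteq-y_j+\frac r2\mathbb B$ of positive radius that does not contain $0$. Then $\mathcal C_j=\{tg\mid t\ge0,\ g\in\mathcal D_j\}$ is a solid cone. Fix $p$ with $p_0<p<\min_jp_{\mathcal F}(\mathcal C_j)$. Since $\mathcal P[\|\xi\|>\varrho]\le\operatorname{Tr}(\Sigma)/\varrho^2$, there is $\varrho$ such that each event

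$$\Omega_j=\{\xi\in c\mathcal E\oplus\mathcal C_j,\ \|\xi\|\le\varrho\}$$

has probability at least $p$ under every $\mathcal P\in\mathcal F$.

On $\Omega_j$, write $\xi=\xi'+tg$ with $\xi'\in c\mathcal E$ and $g\in\mathcal D_j$. The balls $\mathcal D_j$ are bounded away from $0$, so $0\le t\le\bar t$ for a constant $\bar t$. Choose $\sigma_1$ with $\sigma_1\bar t\le1$ and $c\sigma_1\mathcal E\subseteq\frac r4\mathbb B$.

Given $x\in\mathcal X_0$, pick $j$ with $\|f(x)-y_j\|\le r/4$. On $\Omega_j$, the point $y=f(x)+\sigma\xi'$ lies within $r/2$ of $y_j$. Hence $y+g\in r\mathbb B\subseteq\mathcal X_0$. Moreover,

$$f(x)+\sigma\xi=(1-\sigma t)\,y+\sigma t\,(y+g).$$

Convexity gives $V_N(f(x)+\sigma\xi)\le V_N(y)+\sigma\bar t\,\bar V$. Bounding $V_N(y)$ by (7) yields (11). ∎

The probability $p$ may be tiny, and the back-up may undo all progress whenever the event in (11) fails. Nevertheless, any $p>0$ suffices.

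**Theorem 1.** If $\mathcal F$ satisfies the cone condition with margin $c$, then every design with margin $c$ is mean-square ISS over $\mathcal F$.

*Proof.* We build one Lyapunov function for both modes from the Kružkov transform of $V_N$, a device known from minimum-time problems [13].

Choose $r_0\in(0,r_1]$ with $\|f(x)\|\le r_1/2$ on $r_0\mathbb B$. Take $p,L,\sigma_1$ from Lemma 2 with $p_0=0$, and decrease $\sigma_1$ so that $L\sigma_1\le qr_0^2/2$. Define

$$\Phi(x)=1-e^{-\kappa V_N(x)},\qquad\kappa=\frac{2\ln(2/p)}{qr_0^2}.$$

Then $0\le\Phi\le1$, and $\Phi=1$ outside $\mathcal X_0$. For a function $\phi$, write $\Delta\phi(x)=\mathbb E[\phi(f(x)+\sigma\xi)]-\phi(x)$. We claim that there are $a_1,a_2>0$, independent of $x$, $\sigma$ and $\mathcal P\in\mathcal F$, with

$$\Delta\Phi(x)\le\begin{cases}-a_1\|x\|^2+a_2\sigma^2&\text{if }x\in\mathcal X_0,\\0&\text{if }x\notin\mathcal X_0.\end{cases}\tag{12}$$

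The second line holds because $\Phi\le1$. For the first line, we distinguish three cases.

*Case 1: $\sigma\le\sigma_1$ and $\|x\|>r_0$.* By (11),

$$\mathbb E\big[e^{-\kappa V_N(f(x)+\sigma\xi)}\big]\ge p\,e^{\kappa qr_0^2/2}e^{-\kappa V_N(x)}=2e^{-\kappa V_N(x)}.$$

Hence $\Delta\Phi(x)\le-e^{-\kappa\bar V}\le-e^{-\kappa\bar V}\|x\|^2/\bar r^2$, where $\bar r=\max_{y\in\mathcal X}\|y\|$.

*Case 2: $\sigma\le\sigma_1$ and $\|x\|\le r_0$.* The function $\Phi_0(y)=1-e^{-\kappa y^\top\Pi y}$ equals $\Phi$ on $r_1\mathbb B$, and $\Phi\le\Phi_0+1$ elsewhere. Its Hessian satisfies $\nabla^2\Phi_0\preceq2\kappa\Pi$. Taylor's formula, $\mathbb E[\xi]=0$ and Markov's inequality give

$$\mathbb E[\Phi(f(x)+\sigma\xi)]\le\Phi(f(x))+\kappa\sigma^2\operatorname{Tr}(\Pi\Sigma)+4\sigma^2\operatorname{Tr}(\Sigma)/r_1^2.$$

By (7) with $w=0$,

$$\Phi(f(x))-\Phi(x)\le e^{-\kappa V_N(x)}\big(1-e^{\kappa q\|x\|^2}\big)\le-\kappa qe^{-\kappa\bar V}\|x\|^2.$$

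Thus Cases 1 and 2 give (12) with $a_1=e^{-\kappa\bar V}\min\{\kappa q,\bar r^{-2}\}$.

*Case 3: $\sigma>\sigma_1$.* Since $\Delta\Phi\le1$, it suffices to take $a_2\ge(1+a_1\bar r^2)/\sigma_1^2$. This proves (12).

Now let $V(x)=x^\top Px$, where $A^\top PA-P=-\mathbb I$. Outside $\mathcal X_0$, we have $\Delta V(x)=-\|x\|^2+\sigma^2\operatorname{Tr}(P\Sigma)$. On $\mathcal X_0$, we have $\Delta V(x)\le L_2\|x\|^2+\sigma^2\operatorname{Tr}(P\Sigma)$ with $L_2=\|P\|L_f^2$. By (12), the function

$$W=V+\frac{1+L_2}{a_1}\,\Phi$$

satisfies $\Delta W(x)\le-\|x\|^2+a_3\sigma^2$ on all of $\mathbb R^n$, for a constant $a_3$.

We have $P\succeq\mathbb I$ and $\Phi(x)\le\max\{\kappa\|\Pi\|,r_1^{-2}\}\|x\|^2$. Hence $\|x\|^2\le W(x)\le\alpha\|x\|^2$ for some $\alpha>1$ independent of $\sigma$. It follows that

$$\mathbb E[W(x_{k+1})]\le(1-1/\alpha)\,\mathbb E[W(x_k)]+a_3\sigma^2,$$

and iteration gives (9). ∎

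### C. Persistent Cycles without the Cone Condition

For the converse, we construct an MPC that steers the state to a narrow corner of its feasible set. The noise pushes the state out, and the back-up carries it back to where it started.

**Theorem 2.** Let $c\ge0$ and $N\ge1$, and let $\mathcal C$ be a solid cone. There are a design with $n$ inputs, horizon $N$ and margin $c$, a state $\bar x$, and a number $\omega>0$ with the following property for all $\sigma\in(0,\bar\sigma]$. The state $\bar x$ is feasible. If $x_0=\bar x$ and

$$\xi_j\notin c\mathcal E\oplus\mathcal C,\qquad\sigma\|\xi_j\|\le\omega\qquad\text{for all }j<k,\tag{13}$$

then $x_k\notin\mathcal X_0$ when $k\equiv1\pmod3$, and $x_k\notin\mathcal X$ when $k\equiv2\pmod 3$.

*Proof.* Definition 1 is invariant under linear changes of state coordinates. We work in coordinates in which the noise is $\sigma S\xi_k$ and the covariance ellipsoid is $S\mathcal E$. The invertible matrix $S$ is chosen in Step 2. Vectors written with two entries are padded with zeros.

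*Step 1: System and cost.* Let

$$A_0=\begin{bmatrix}0&-3.6\\0.25&-1.25\end{bmatrix},\qquad A=\operatorname{diag}(A_0,\tfrac12\mathbb I),\qquad B=\mathbb I.$$

The eigenvalues of $A_0$ have modulus $\sqrt{0.9}$, so $A$ is Schur stable and invertible. Put

$$Q_f=\operatorname{diag}(1,19,10\,\mathbb I),\quad R=20\,\mathbb I-Q_f,\quad K_f=\tfrac1{20}Q_fA,\quad Q=Q_f-\tfrac1{20}A^\top RQ_fA.$$

Then $F=\frac1{20}RA=\operatorname{diag}(F_0,\frac14\mathbb I)$ and $Q=\operatorname{diag}(Q_0,8.75\,\mathbb I)$, where

$$F_0=\begin{bmatrix}0&-3.42\\0.0125&-0.0625\end{bmatrix},\qquad Q_0=\begin{bmatrix}0.940625&0.296875\\0.296875&5.203625\end{bmatrix}\succ0.$$

Completing the square gives, for $z^+=Az+u$,

$$\ell(z,u)+V_f(z^+)-V_f(z)=20\|z^+-Fz\|^2.\tag{14}$$

So $V_f$ and $K_f$ are the cost and gain of the linear-quadratic regulator (LQR). For $v=e_1$, we have

$$\begin{gathered}Av=(0,\,0.25),\qquad A^2v=(-0.9,\,-0.3125),\qquad A^3v=(1.125,\,0.165625),\\ Fv=(0,\,0.0125),\qquad F^2v=(-0.04275,\,-0.00078125),\qquad\bar u:=-K_fv=(0,\,-0.2375).\end{gathered}$$

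*Step 2: Constraints and coordinates.* Define

$$\begin{aligned}\mathcal X&=\{x\mid-1\le[x]_2\le0.2,\ |[x]_j|\le2\text{ for }j\ne2\},\\ \mathcal O&=\{z\mid|[z]_2|\le0.01,\ |[z]_j|\le0.2\text{ for }j\ne2\},\\ \mathcal U&=\operatorname{conv}(\mathcal U_0\cup\{\bar u\}),\qquad\mathcal U_0=[-0.2,0.2]^n.\end{aligned}$$

Let $\mathcal G$ be the convex cone generated by $\mathcal O-Fv$, $v-Fv$ and $\bar u-\mathcal U_0$. These generators are bounded, and their second entries are at most $-0.0025$.

Let $T$ be an invertible matrix that maps $-e_2$ to an interior point of $\mathcal C$ and the other unit vectors to sufficiently short vectors. Then $T\mathcal G\subseteq\mathcal C$. With $S=(TA)^{-1}$, we obtain

$$A^{-1}\mathcal G\subseteq S\mathcal C.\tag{15}$$

*Step 3: Tightened sets.* With $\tau_i=\frac12+2^{-i}$, put

$$\begin{aligned}\mathcal Z_1&=\operatorname{conv}\big(\mathcal O\cup\{v\}\cup(Fv+c\sigma AS\mathcal E)\big),\\ \mathcal Z_2&=\operatorname{conv}(\tau_2\mathcal O\cup\{Fv\}),\qquad\mathcal Z_i=\tau_i\mathcal O\quad(i\ge3).\end{aligned}$$

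Problem (3) uses the first $N$ of these sets. For all sufficiently small $\sigma$, the following hold.

- (a) $\mathcal Z_{i+1}\oplus c\sigma A^iS\mathcal E\subseteq\mathcal Z_i$ for $i\in\mathcal I_{0:N}$. For $i=0$, this holds because $\mathcal O$, $v$ and $Fv$ lie in $\operatorname{int}\mathcal X$. For $i\ge1$, it follows from $\tau_{i+1}<\tau_i$, together with $Fv+c\sigma AS\mathcal E\subseteq\mathcal Z_1$ when $i=1$.
- (b) $F\mathcal Z_i\subseteq\mathcal Z_{i+1}$ for $i\ge1$. Indeed, $Fv\in\mathcal Z_2$, while $F\mathcal O$ and $F^2v$ lie in the interior of $\frac12\mathcal O$.
- (c) $-K_f\mathcal Z_1\subseteq\mathcal U$. Indeed, $-K_fv=\bar u$, while $-K_f\mathcal O$ and $-K_fFv$ lie in $[-0.06,0.06]^n$.

The terminal inclusion in (6) follows from (b) and from (a) with $i=N$. Also, $\frac12\mathcal O\subseteq\mathcal Z_N\subseteq\mathcal Z_1$. For small $\bar\sigma$, we therefore have a design with margin $c$.

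*Step 4: The MPC steers to $v$.* Let $\bar x=A^2v\in\operatorname{int}\mathcal X$. Then $F\bar x-v=(0.06875,\,0.00828125)$, and

$$(F\bar x-v)^\top(z-v)<-0.05\qquad\text{for all }z\in\mathcal O\cup\{Fv\}.$$

Moreover, $v-A\bar x=(-0.125,\,-0.165625)\in\operatorname{int}\mathcal U_0$. After decreasing $\bar\sigma$, there is thus a ball $\mathcal Y\subseteq\mathcal X$ around $\bar x$, independent of $\sigma$, such that every $x\in\mathcal Y$ satisfies

$$v-Ax\in\mathcal U,\qquad(Fx-v)^\top(z-v)\le0\quad\text{for all }z\in\mathcal Z_1.$$

The second property says that $v$ is the point of $\mathcal Z_1$ closest to $Fx$.

By (14), the cost in (3) equals $V_f(x)+20\sum_{i<N}\|z_{i+1}-Fz_i\|^2$. The trajectory $z_i=F^{i-1}v$, $i\ge1$, is admissible by (a)–(c). It minimizes the first summand and makes all others zero. Hence $f(x)=v$ for all $x\in\mathcal Y$.

*Step 5: The cycle.* By the definition of $\mathcal G$,

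$$\mathcal Z_1\subseteq Fv+(c\sigma AS\mathcal E\oplus\mathcal G),\qquad-\mathcal U\subseteq-\bar u+\mathcal G.$$

Every $y\in\mathcal X_0$ satisfies $Ay\in\mathcal Z_1\oplus(-\mathcal U)$. Using $Fv-\bar u=Av$ and (15), we conclude that

$$\mathcal X_0\subseteq v+\sigma S(c\mathcal E\oplus\mathcal C).\tag{16}$$

Let $x_0\in\mathcal Y$, and let the disturbances satisfy (13). By Step 4 and (16), $x_1=v+\sigma S\xi_0\notin\mathcal X_0$. The back-up gives $x_2=Av+O(\omega)$, which lies outside $\mathcal X$ for small $\omega$ because $[Av]_2=0.25$. The back-up acts again, and $x_3=\bar x+O(\omega)$ lies in $\mathcal Y$ for small $\omega$. The implied constants depend only on $A$ and $S$. Induction completes the proof. ∎

In this construction, $\mathcal Z_1,\dots,\mathcal Z_N$ lie in a fixed compact subset of $\operatorname{int}\mathcal X$. For any risk level $\delta$ and small $\bar\sigma$, they are therefore contained in the sets (4). Every plan of the MPC then satisfies its chance constraints.

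**Theorem 3.** For $c\ge0$ and $\emptyset\ne\mathcal F\subseteq\mathcal A$, the following are equivalent.

1. Every design with margin $c$ is mean-square ISS over $\mathcal F$.
2. Every design with margin $c$ is uniformly ISSp over $\mathcal F$.
3. The family $\mathcal F$ satisfies the cone condition with margin $c$.

The equivalence also holds if the designs are restricted to any one horizon $N\ge1$.

*Proof.* Theorem 1 gives 3 ⇒ 1, and Lemma 1 gives 1 ⇒ 2.

Suppose that $p_{\mathcal F}(\mathcal C)=0$ for some solid cone, and that the design of Theorem 2 is uniformly ISSp. Take $\varepsilon=1/2$. Choose $M\equiv2\pmod3$ with $\beta(\|\bar x\|,M)\le r/2$. Next choose $\sigma$ with $\rho(\sigma)\le r/2$ and $M\sigma^2\operatorname{Tr}(\Sigma)/\omega^2\le1/8$. Finally, choose $\mathcal P\in\mathcal F$ with $M\,\mathcal P[\xi\in c\mathcal E\oplus\mathcal C]\le1/8$.

Then (13) holds for $k=M$ with probability at least $3/4$. On this event $x_M\notin\mathcal X$, so $\|x_M\|>r$. This contradicts (8). ∎

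### D. The Sharp Margin over the Ambiguity Set

It remains to decide when $\mathcal A$ itself satisfies the cone condition. For $c>0$, let

$$\pi_n(c)=\frac{n-1}{c^2}+\frac1{1+c^2}.$$

This function is strictly decreasing. It equals $1$ exactly when $c^4=(n-1)(1+c^2)$, that is, at the value $c_n$ in (1). The next lemma uses the classical method of bounding an indicator function by a shifted quadratic [14], [15].

**Lemma 3.** Let $\Sigma\succ0$.

1. For every $c>0$ and every solid cone $\mathcal C$, we have $\sup_{\mathcal P\in\mathcal A}\mathcal P[\xi\notin c\mathcal E\oplus\mathcal C]<\pi_n(c)$.
2. For every $\gamma\ge c_n$, there is a finitely supported $\mathcal P_\gamma\in\mathcal A$ such that, for each $c\in[0,\gamma)$, some solid cone $\mathcal C$ satisfies $\mathcal P_\gamma[\xi\notin c\mathcal E\oplus\mathcal C]\ge\pi_n(\gamma)$.

*Proof.* After a change of coordinates, $\Sigma=\mathbb I$ and $\mathcal E=\mathbb B$.

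For part 1, choose a unit vector $d$ and $\theta\in(0,1)$ with $d+\theta\mathbb B\subseteq\mathcal C$. The closed convex set $c\mathbb B\oplus\mathcal C$ is the intersection of the half-spaces $\{y\mid g^\top y\le c\}$, where $g$ ranges over the unit vectors of the polar cone of $\mathcal C$. Each such $g$ satisfies $t:=-g^\top d\in[\theta,1]$.

Consider the ellipsoid $\mathcal D=d/c+D\mathbb B$ with

$$D=(c+1/c)\,dd^\top+\sqrt{c^2+\theta}\,(\mathbb I-dd^\top).$$

The maximum of $g^\top y$ over $\mathcal D$ is $\|Dg\|-t/c$. This is at most $c$, because

$$(c+t/c)^2-\|Dg\|^2=(1-t)\big(2t-\theta(1+t)\big)\ge0.$$

Hence $\mathcal D\subseteq c\mathbb B\oplus\mathcal C$. For every $\mathcal P\in\mathcal A$, Markov's inequality gives

$$\mathcal P[\xi\notin\mathcal D]\le\mathbb E\|D^{-1}(\xi-d/c)\|^2=\frac1{1+c^2}+\frac{n-1}{c^2+\theta}<\pi_n(c).$$

For part 2, let $\mathcal P_\gamma$ have

- mass $1/(1+\gamma^2)$ at $-\gamma e_1$,
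- mass $1/(2\gamma^2)$ at each point $e_1/\gamma\pm\gamma e_j$, $j\in\mathcal I_{2:n}$,
- the remaining mass $1-\pi_n(\gamma)$ at $e_1/\gamma$.

The first entry equals $-\gamma$ with probability $1/(1+\gamma^2)$ and $1/\gamma$ otherwise, so it has mean $0$ and variance $1$. The other entries have variance $1$, and their means and all mixed second moments vanish by symmetry. Thus $\mathcal P_\gamma\in\mathcal A$.

The first $2n-1$ atoms have total mass $\pi_n(\gamma)$ and lie at distance $\gamma$ from the ray $\{te_1\mid t\ge0\}$. Their distance from a sufficiently narrow solid cone around this ray therefore exceeds $c$. ∎

We can now state the main result.

**Theorem 4.** Let $n\ge2$ and $\Sigma\succ0$, and consider policy (5) under Assumptions 1–3.

1. If $c\ge c_n$, every design with margin $c$ is mean-square ISS and uniformly ISSp over the whole ambiguity set $\mathcal A$.
2. There is a distribution in $\mathcal A$ with $2n-1$ atoms that has the following property. For every $c\in[0,c_n)$ and $N\ge1$, there are a design with margin $c$ and horizon $N$ and a feasible initial state such that, for all $\sigma\in(0,\bar\sigma]$,
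$$\mathbb P[x_{3l+2}\notin\mathcal X\text{ for all }l\ge0]=1.$$

*Proof.* If $c\ge c_n$, then $\pi_n(c)\le1$. Part 1 of Lemma 3 gives the cone condition, and Theorem 3 applies.

If $c<c_n$, part 2 of Lemma 3 gives a solid cone with $\mathcal P_{c_n}[\xi\notin c\mathcal E\oplus\mathcal C]=1$. Apply Theorem 2, and decrease $\bar\sigma$ so that $\bar\sigma\|\xi\|\le\omega$ at all atoms. Then (13) holds almost surely for every $k$. ∎

Since $r\mathbb B\subseteq\mathcal X_0$, part 1 also gives $\mathbb P[x_k\notin\mathcal X_0]\le\Gamma(\lambda^k\|x_0\|^2+\sigma^2)/r^2$. The expected long-run fraction of back-up steps is thus $O(\sigma^2)$ for $c\ge c_n$. In the designs of part 2, it is $2/3$ however small $\sigma$ is.

The same arguments sharpen the bound $n/c^2$ that Markov's inequality gives for losing feasibility in one step.

**Corollary 1.** Let $\Sigma\succ0$ and $c\ge c_n$. For every design with margin $c$ and all sufficiently small $\sigma$,

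$$\mathcal P[f(x)+\sigma\xi\notin\mathcal X_0]\le\pi_n(c)\qquad\text{for all }x\in\mathcal X_0,\ \mathcal P\in\mathcal A.$$

No smaller constant is valid for all designs.

*Proof.* For the bound, combine part 1 of Lemma 3 with Lemma 2 for $p_0=1-\pi_n(c)$. For sharpness, apply Theorem 2 with $k=1$ to the distribution and cone from part 2 of Lemma 3, and let $\gamma\downarrow c$. ∎

Theorem 3 also determines the margin under other information about the noise.

**Corollary 2.** Every design with margin $c$ is mean-square ISS over $\mathcal F$

1. if and only if $c\ge\sqrt{n-1}$, when $\Sigma\succ0$ and $\mathcal F$ consists of the centrally symmetric distributions in $\mathcal A$;
2. if and only if $c>\sqrt m$, when $\Sigma$ has rank $m<n$ and $\mathcal F=\mathcal A$;
3. for every $c\ge0$, when $\mathcal F$ is a single distribution whose support contains a neighborhood of $0$.

*Proof.* We check the cone condition in coordinates where $\Sigma$ is an orthogonal projection.

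For part 1, take $d$ and $\theta$ as in Lemma 3, and write $\xi=sd+y$ with $y\perp d$. If $s\ge0$, every unit polar vector $g$ satisfies $g^\top\xi\le\sqrt{1-\theta^2}\,\|y\|$. For $c\ge\sqrt{n-1}$, symmetry and Markov's inequality give

$$\mathcal P[\xi\in c\mathbb B\oplus\mathcal C]\ge\tfrac12\,\mathcal P\big[(1-\theta^2)\|y\|^2\le c^2\big]\ge\theta^2/2.$$

Conversely, all atoms of the uniform distribution on $\{-1,1\}^n$ have distance at least $\sqrt{n-1}$ from the ray through $e_1$. For $c<\sqrt{n-1}$, a narrow cone around this ray violates (10).

For part 2, Markov's inequality gives $\mathcal P[\xi\in c\mathcal E]\ge1-m/c^2>0$ if $c>\sqrt m$. If $c\le\sqrt m$, take a solid cone that meets the range of $\Sigma$ only at $0$. Let $\xi=0$ with probability $\eta\in(0,1)$, and otherwise let $\xi$ be uniform on the sphere of radius $\sqrt{m/(1-\eta)}$ in that range. This distribution lies in $\mathcal A$ and gives $c\mathcal E\oplus\mathcal C$ probability $\eta$, which is arbitrarily small.

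For part 3, the interior of every solid cone meets the support. ∎

## IV. Numeric Example

Theorem 2 uses specially shaped sets. We now show by direct calculation that the cycle also occurs with box constraints, the tightening (4), and an LQR sublevel set as terminal region.

### A. A Cycle under the Standard Tightening

Let $x=(\zeta,y)\in\mathbb R^2\times\mathbb R^2$ and $\Sigma=\mathbb I$. With $A_0$, $F_0$, $Q_0$ from the proof of Theorem 2, consider

$$x_{k+1}=\begin{bmatrix}A_0&0\\0.05\,G&0\end{bmatrix}x_k+\begin{bmatrix}\mathbb I\\0\end{bmatrix}u_k+\sigma\xi_k,\qquad G=\begin{bmatrix}1&2\\1&-2\end{bmatrix}.$$

The entries of $\xi_k$ are independent fair signs $\pm1$. The constraints are

$$|[\zeta]_1|\le2,\qquad-1\le[\zeta]_2\le0.2,\qquad-0.1\le[y]_j\le0.05,\qquad|[u]_j|\le1.$$

We use any horizon $N\ge3$ and the tightening (4) with $\delta=0.15$ and $n_c=8$, so $\psi\approx7.234$. The weights are

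$$Q=\operatorname{diag}(Q_0-0.1\,G^\top G,\ 40\,\mathbb I)\succ0,\qquad R=\operatorname{diag}(19,1),\qquad Q_f=\operatorname{diag}(1,19,40,40).$$

Identity (14) holds with right-hand side $20\|\zeta^+-F_0\zeta\|^2$, so $V_f$ is the LQR cost. The terminal region $\mathcal Z_N=\{V_f\le0.05\}$ lies in $\operatorname{int}\mathcal X$, and the LQR input is admissible on it. For small $\sigma$, all assumptions of [9] hold. This includes their requirement that $\mathcal X_0$ contain a certain Lyapunov sublevel set, whose diameter can be taken to be $O(\sigma)$.

Let $x_0$ be near $\bar x=(-0.9,\,-0.3125,\,0.025,\,-0.025)$, and let $\sigma$ be small. At first, keep only the two upper bounds on $y$ at prediction step 2. They restrict the first predicted value $\zeta_1$ by

$$[\zeta_1]_1+2\,|[\zeta_1]_2|\le1-20\sigma\psi\sqrt{1.0125}.$$

The relaxed optimum projects $F_0\zeta_0\approx(1.069,\,0.008)$ onto this wedge and then follows the LQR. The vector $(0.069,\,0.008)$ is interior to the cone spanned by $(1,\pm2)$, so the projection is the apex of the wedge. The predicted states are approximately

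$$z_1=(1,\,0,\,-0.076,\,-0.014),\qquad z_2=(0,\,0.0125,\,0.05,\,0.05),$$

and $V_f(z_3)\approx0.002$. All later states stay in the terminal region, and all input entries are below $0.25$ in magnitude. Thus every omitted constraint holds, and the relaxed solution solves (3).

At the next time step, feasibility requires the upper bounds on $y$ at prediction step 1. The input has no influence on them, and they reduce to

$$[\xi_0]_1+2\,|[\xi_0]_2|\le20\psi\big(\sqrt{1.0125}-1\big)<0.91.$$

The left-hand side is at least $1$, so the MPC is infeasible for every realization. The back-up gives $x_2=(0,\,0.25,\,0.05,\,0.05)+O(\sigma)\notin\mathcal X$ and then $x_3=\bar x+O(\sigma)$. For all sufficiently small $\sigma$, the loop started at $\bar x$ therefore violates the state constraints at every third step with probability one.

### B. Stability with the Sharp Margin

Replace the back-offs $\psi s_{j,i}$ in (4) by

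$$b_{j,0}=0,\qquad b_{j,i+1}=\max\big\{\psi s_{j,i+1},\ b_{j,i}+c_4\|H_jA^i\|\big\},\qquad c_4\approx1.947.$$

This is a tightening of the type used in [6], with the ellipsoid $c_4\sigma\mathcal E$ in place of a confidence region. It preserves the chance constraints on the predictions and enforces the first inclusion in (6) for $i\le N-2$. The two remaining inclusions hold for small $\sigma$, because $\mathcal Z_N\subset\operatorname{int}\mathcal X$ and $F\mathcal Z_N\subset\operatorname{int}\mathcal Z_N$.

By Theorem 4, for small $\bar\sigma$ the modified design is mean-square ISS over all of $\mathcal A$. The back-off responsible for the cycle has grown from about $7.28\sigma$ to about $7.45\sigma$.

## V. Conclusions

For open-loop stable linear systems with $n\ge2$ states and nonsingular noise covariance, we have found the smallest margin that makes every convex stochastic MPC design with a zero-input back-up stable over the moment-based ambiguity set. It is $c_n\approx\sqrt n$ standard deviations. The margin is governed by the increments of the tightening along the horizon, and satisfying the chance constraints in prediction does not by itself provide it.

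The threshold is a worst case over designs, so a particular system may need less. We have not optimized the constants in (9), and we do not claim that the closed loop meets the risk level $\delta$ at every time step. The lower bound uses $n$ inputs and the zero-input back-up. The sharp margin for a prescribed smaller number of inputs remains open.
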